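# Time-causal receptive fields with non-negative separable smoothing can reproduce the Gaussian direction and speed selectivity of any one derivative order, but not of two

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindeberg (2025) derived closed-form direction and speed selectivity maps for Gaussian derivative models of simple cells and fitted them to cortical recordings. The derivation uses a Gaussian temporal kernel, which has access to the future. We ask whether a time-causal receptive field can have exactly the same maps.

We keep the architecture of the model: a spatial derivative of order $m$, applied to a non-negative smoothing kernel that is space-time separable in a moving frame. We also keep the probe, a moving sine wave of optimized frequency. The two smoothing factors are arbitrary probability densities.

For any single order, the answer is yes. A cascade of $N\ge m$ running averages over time, combined with an explicit mixture of spatial Gaussians, gives the Gaussian map at every direction and speed, up to gain. Every time-causal solution has a zero in its temporal transfer function, which excludes cascades of first-order integrators.

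For two orders that share their smoothing kernels, the answer is no. Exact agreement with two Gaussian maps forces both kernels to be Gaussian, without any assumption on moments, smoothness or shape. The same proof shows that two maps of the model based on the time-causal limit kernel determine both amplitude spectra, up to a common scale. If either separability or non-negativity is dropped, time-causal realizations of several orders exist.

**Keywords** Receptive field · Direction selectivity · Speed selectivity · Time-causal · Gaussian derivative · Simple cell · Characteristic function

## 1 Introduction

A selectivity curve retains one number from the response of a neuron to each stimulus velocity. Lindeberg (2025) computed these numbers for velocity-adapted Gaussian derivative receptive fields. In the preferred direction, with coupled spatial and temporal scales, a simple cell of order $m$ has the speed selectivity

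$$R_m(r)=(r^2-2r+2)^{-m/2},\tag{1}$$

where $r$ is the stimulus speed divided by the preferred speed. This formula and its extension to other directions were found to agree qualitatively with recordings from the primary visual cortex.

The calculation behind (1) uses a Gaussian kernel over time. No neuron can implement that kernel, however long its delay. The formula may nevertheless be attainable, since it is obtained by maximizing over the stimulus frequency, which discards most of the transfer function. This raises the question studied here:

> Can a time-causal receptive field of the same architecture have exactly the selectivity of the non-causal Gaussian model?

The answer depends on how many orders of differentiation are considered together. This matters for the model, since its complex cells combine simple cells of orders $\{1,2\}$ or $\{3,4\}$ with common smoothing kernels.

### 1.1 Contributions and novelty

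For non-negative smoothing kernels that are separable in a moving frame, and for exact agreement up to gain, we prove the following.

- **A time-causal realization of each single map.** A cascade of $N$ equal running averages can realize the map of order $m$ if and only if $N\ge m$ (Theorem 1).
- **Restrictions on all realizations.** A time-causal realization must be blind to some temporal frequency. If instead both kernels are infinitely divisible, one speed curve forces the temporal kernel and the spatial profile along the preferred direction to be Gaussian (Theorem 2).
- **Rigidity for two orders.** Two Gaussian maps force Gaussian kernels. Two maps of the model with the time-causal limit kernel force its amplitude spectra, up to scale (Theorem 3).
- **A characterization of the normal distribution** of Maxwell type, in which only two scalar quantities are assumed to be rotation invariant (Corollary 4).

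Proposition 5 shows that the rigidity needs both separability and non-negativity. Sections 4–5 state and explain the results, and the appendices contain the proofs.

## 2 Relations to previous work

Gaussian receptive fields have been derived from structural axioms by Koenderink (1984) and Lindeberg (2011, 2021). Over a time-causal domain, related axioms lead to cascades of first-order integrators and to the time-causal limit kernel (Lindeberg 2016, 2023). Lindeberg (2026) reviews this theory and its predictions about selectivity. These works proceed from axioms to kernels, and from kernels to curves. We start from the curves and do not assume a semi-group property, non-creation of extrema or scale covariance.

Cascaded running averages are a classical approximation of Gaussian smoothing (Wells 1986). In Theorem 1 the agreement is exact for finite $N$, because the spatial kernel compensates for the temporal one.

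Maxwell's theorem says that independent variables with a rotation-invariant joint law are Gaussian. The closest weakening that we know is due to Braverman, who assumes rotation invariance of an absolute moment of linear combinations of independent, identically distributed variables; see Bryc (1995, Chapter 4). Our invariant is a supremum, so the hypothesis gives an inequality with an unknown set of equality. Proving integrability first is a standard strategy for such characterizations (Bryc 1995). Our monotonicity argument for the set of equality is the usual exchange argument from optimal transport.

Theorem 1 is related to van Dantzig's problem of finding characteristic functions $f$ such that $1/f(i\omega)$ is also a characteristic function (Lukacs 1968; Kadankova *et al.* 2019). Formally setting $m=0$ in our construction gives powers of the classical pair $\sin\omega/\omega$ and $\omega/\sinh\omega$. For $m>0$ the partner is only defined implicitly, and its positivity needs a different proof. Theorem 2(b) is an analogue of Lukacs's result that a van Dantzig pair of infinitely divisible laws is Gaussian.

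## 3 Idealized simple cells with general smoothing kernels

### 3.1 Receptive field model

A *model* is a triple $(g,h,v)$, where $g$ is a probability density on $\mathbb R^2$, $h$ is a probability density on $\mathbb R$, and $v\ge0$. Its simple cell of order $m\ge1$ is

$$T_m(x_1,x_2,t)=\partial_{x_1}^m\bigl(g(x_1-vt,x_2)\,h(t)\bigr),\tag{2}$$

with the derivative taken in the sense of distributions if necessary. The model is *time-causal* if $h(t)=0$ for $t<0$. We write $g_1$ for the marginal of $g$ along $x_1$, and $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$.

Lindeberg (2025) describes two *reference models* $(g_0,h_0,v_0)$. In both, $g_0$ is the Gaussian with covariance matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. The temporal kernel is either the Gaussian or the time-causal limit kernel:

$$\hat h_0(\omega)=e^{-\sigma_t^2\omega^2/2}\qquad\text{or}\qquad \hat h_0(\omega)=\prod_{k\ge1}\frac1{1+i\tau_k\omega},\tag{3}$$

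where $\tau_k=\gamma^{-k}\sqrt{\gamma^2-1}\,\sigma_t$ and $\gamma>1$.

### 3.2 Direction and speed selectivity

We probe (2) with $\sin(\omega(x_1\cos\theta+x_2\sin\theta-ut))$ for $u\ge0$. Maximizing the response amplitude over $\omega$ gives the *selectivity map*

$$A_m(\theta,u)=\sup_{\omega>0}\ \omega^m|\cos\theta|^m\,|\hat g(\omega\cos\theta,\omega\sin\theta)|\,|\hat h(\omega(u-v\cos\theta))|.\tag{4}$$

Its restriction to $\theta=0$ is the *speed curve*. Two maps or curves *agree* if they are equal up to a finite positive factor, which may depend on $m$.

The Gaussian reference model with speed $v$ has, up to such a factor, the *Gaussian map*

$$\frac{|\cos\theta|^m}{Q(\theta,u)^{m/2}},\qquad Q=\sigma_1^2\cos^2\theta+\sigma_2^2\sin^2\theta+\sigma_t^2(u-v\cos\theta)^2.\tag{5}$$

For $\sigma_2=\kappa\sigma_1$, $\sigma_1=v\sigma_t$ and $u=rv$, we have $Q/\sigma_1^2=\kappa^2\sin^2\theta-2r\cos\theta+2\cos^2\theta+r^2$. This gives the formula in Section 4.1 of Lindeberg (2025), and (1) for $\theta=0$.

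## 4 Selectivity for one order of differentiation

### 4.1 An exact time-causal realization

**Theorem 1.** *Let $m,N\ge1$ be integers, let $\sigma_1,\sigma_2,\sigma_t>0$ and $v\ge0$. Let $h$ be the $N$-fold convolution of the uniform density on $[0,2\pi\sigma_t]$. There is a probability density $g$ such that the map of order $m$ of $(g,h,v)$ agrees with (5) if and only if $N\ge m$.*

*In that case $g$ can be chosen as a mixture of centred Gaussians with covariance matrices proportional to $\Sigma$. This mixture is smooth and positive and has a finite exponential moment.*

The spatial kernel is explicit in parametric form. Let

$$G(z)=\sum_{k\ge1}\frac1{z+k^2}=\frac{\pi\sqrt z\coth(\pi\sqrt z)-1}{2z}.\tag{6}$$

Then, with $z>-1$ as parameter,

$$\sigma_1^2\omega_1^2+\sigma_2^2\omega_2^2=z+\frac{m}{2N\,G(z)},\qquad \hat g(\omega_1,\omega_2)\propto G(z)^{m/2}\left(\frac{\pi\sqrt z}{\sinh\pi\sqrt z}\right)^{N}.\tag{7}$$

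Here $\sigma_1,\sigma_2,\sigma_t$ are the parameters of the map, not the standard deviations of the new kernels. The main work, in Appendix A, is to prove that (7) defines a non-negative kernel.

For a first-order cell, one rectangular time window is thus enough. The resulting cell reproduces the whole Gaussian map, including its dependence on elongation and its lobe in the opposite direction.

### 4.2 Restrictions on every realization

The transfer function of a running average has zeros. This feature cannot be avoided.

**Theorem 2.** *Suppose that, for some order $m$, the speed curve of a model $(g,h,v)$ agrees with that of a Gaussian reference model.*

*(a) If the model is time-causal, then $\hat h$ has a real zero.*

*(b) If $g_1$ and $h$ are infinitely divisible, then both are Gaussian.*

The proof is in Appendix D. By (a), no non-negative spatial kernel gives the curve (1) in combination with a cascade of first-order integrators, whether finite or infinite. Part (b) covers all kernels that belong to convolution semi-groups of probability densities.

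## 5 Selectivity for two orders of differentiation

### 5.1 Rigidity

**Theorem 3.** *Let $(g_0,h_0,v_0)$ be either of the reference models, and let $(g,h,v)$ be any model.*

*(a) Suppose that their speed curves agree for two different orders. Then $v=v_0$, and there is a $\lambda>0$ such that $g_1$ is Gaussian with variance $\lambda\sigma_1^2$ and*

$$|\hat h(\omega)|=|\hat h_0(\sqrt\lambda\,\omega)|\qquad\text{for all }\omega.$$

*If $h_0$ is Gaussian, then so is $h$. In particular, no time-causal model has the Gaussian speed curves of two different orders.*

*(b) If the full selectivity maps agree for these two orders, then in addition $g$ is Gaussian with covariance matrix $\lambda\Sigma$.*

Conversely, a model with the properties in (a) and (b) has the reference maps of all orders, by the substitution $\omega\mapsto\sqrt\lambda\,\omega$ in (4). The theorem therefore identifies everything that these measurements can identify.

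The proof, in Appendices B–C, rests on an exchange of regularity between space and time. For speeds near $v$, the maximum in (4) ties the temporal spectrum near frequency zero to the spatial spectrum near a non-zero frequency. At high speeds the roles are reversed. The relation is smooth in the *squared* frequencies, so that $k$ moments of one kernel give $2k$ moments of the other. A quantitative form of this doubling makes both power spectra analytic. The second order then gives a functional equation, whose only admissible solution is the Gaussian.

The argument applies to arbitrary probability measures and to real orders.

**Corollary 4.** *Let $Z_1,Z_2$ be independent real random variables. Suppose that, for two different real numbers $m>0$, the quantity*

$$\sup_{\omega>0}\ \omega^m\left|\mathbb E\,e^{i\omega(Z_1\cos\psi+Z_2\sin\psi)}\right|$$

*is finite and independent of $\psi\in(0,\pi/2)$. Then $Z_1$ and $Z_2$ are Gaussian with the same variance.*

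By Theorem 1, no single integer $m$ suffices for this conclusion.

### 5.2 The roles of separability and non-negativity

**Proposition 5.** *Fix the parameters in (5).*

*(a) There is a non-negative, time-causal smoothing kernel on $\mathbb R^3$, not of the product form in (2), whose derivatives along $x_1$ have the Gaussian maps of all orders.*

*(b) For every integer $M\ge2$, there is a real, integrable, time-causal kernel $h$ that changes sign and that, together with the Gaussian $g_0$, gives the Gaussian maps of all orders $m\le M$.*

Both constructions are elementary and are given in Appendix E. For the orders 1–4 considered by Lindeberg (2025), any two of time-causality, separability and non-negativity are thus compatible with the Gaussian maps. All three together are not.

## 6 Relations to measurements on biological neurons

Even a perfect fit of (5) to one neuron would not show that its receptive field is a Gaussian derivative. By Theorem 1, this remains true if the order, separability and non-negativity are known. Measuring the joint map over directions and speeds does not remove the ambiguity.

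Two other measurements are more informative within the model (2). The first is the temporal frequency response outside the pass band. By Theorem 2, a time-causal cell with a Gaussian speed curve has zero response whenever $\omega|u-v\cos\theta|$ equals a certain fixed frequency.

The second is a pair of cells of different orders with common smoothing, as postulated for the inputs to a complex cell. By Theorem 3, exact agreement of such a pair with the limit-kernel model would determine both amplitude spectra up to scale, among all non-negative kernels.

## 7 Summary and discussion

Within the class of non-negative smoothing kernels that are separable in a moving frame, each Gaussian selectivity map belongs to some time-causal cell. No two of them belong to time-causal cells with common smoothing. Two maps thus characterize the Gaussian model through observable responses, as a complement to its axiomatic derivations.

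These results concern linear cells of known orders, sine waves of optimized frequency, and exact agreement at all speeds. They do not exclude approximate agreement, and so do not contradict the qualitative fits in Lindeberg (2025).

### 7.1 Directions for future work

An application to noisy data would need a stability estimate for Theorem 3, probably under further assumptions on the shapes of the kernels. We have not proved one. It also remains open whether the map of a single complex cell, which mixes two orders, is enough for rigidity.

## Appendix

We write $p$ and $q$ for squared spatial and temporal frequencies, and $\Phi(p)$ and $\Psi(q)$ for the corresponding power spectra. Where these are positive, we put $a=-\log\Phi$ and $b=-\log\Psi$. A *ray* is a half-line from the origin in the $(p,q)$-plane. The letter $K$ denotes positive constants.

## A Construction of the time-causal realization

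Assume $N\ge m$ and put

$$\varepsilon=\frac m{2N}\le\frac12,\qquad B=\frac1G,\qquad H(z)=z+\varepsilon B(z).$$

### A.1 Properties of the auxiliary functions

The zeros of $G$ are the points $-\mu_k$, where $\pi\sqrt{\mu_k}$ is the $k$th positive root of $\tan x=x$. The first two roots are $4.4934\ldots$ and $7.7252\ldots$, so

$$k^2<\mu_k<(k+1)^2,\qquad \mu_1=2.0457\ldots,\qquad \mu_k\ge3k\quad(k\ge2).$$

The product formulas for $\sinh x$ and for $x\cosh x-\sinh x$, and the logarithmic derivative of the latter, give

$$\frac{G'(z)}{G(z)}=\sum_{k\ge1}\Bigl(\frac1{z+\mu_k}-\frac1{z+k^2}\Bigr),\qquad B(z)=\frac2{\pi^2}\Bigl(3+2\sum_{k\ge1}\frac z{z+\mu_k}\Bigr).\tag{8}$$

Hence $\operatorname{Im}H(z)$ has the sign of $\operatorname{Im}z$, and $H'>0$ on $(-\mu_1,\infty)$. Also $H(-1)=-1$ and $H'(-1)=1+\varepsilon$. Let $z(p)$, for $p>-1$, be the analytic inverse of $H$ on $(-1,\infty)$.

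Put $\beta=(\mu_1+1)/2=1.5228\ldots$ and $d=(\mu_1-1)/2=0.5228\ldots$. Let $\mathcal C$ be the contour

$$z=-\beta-\rho\pm i\rho,\qquad\rho\ge0,$$

traversed upwards. On and to the right of $\mathcal C$, the function $H$ is holomorphic, and for $p\ge0$ the only solution of $H(z)=p$ is $z(p)$. In this region, (6) gives $B=O(|z|^{1/2})$ and $G'=O(|z|^{-3/2})$ at infinity.

We claim that

$$\operatorname{Re}B(z)\le1.04+0.6\rho\qquad\text{on }\mathcal C.\tag{9}$$

With $y_k=\beta+\rho-\mu_k$, we have

$$r_k:=\operatorname{Re}\frac z{z+\mu_k}=1+\frac{\mu_ky_k}{y_k^2+\rho^2}.$$

If $y_k\le0$, then $r_k\le1$. If $y_k\le-\rho$, then $r_k\le0$, because $\mu_k\ge\rho+|y_k|$. If $y_k>0$, then $\mu_k\le4(\mu_k-\beta)=4(\rho-y_k)$, which gives $r_k\le2\sqrt2-1<1.83$.

Let $k_*$ be the number of indices with $\mu_k<\beta+2\rho$. By (8), $\operatorname{Re}B\le0.608+0.742\,k_*$. There are three cases.

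- If $\rho\le d$, then $k_*\le1$ and $y_1\le0$, so $\operatorname{Re}B\le10/\pi^2<1.04$.
- If $\rho>d$ and $k_*\le1$, then $\operatorname{Re}B\le1.35<1.04+0.6\rho$.
- If $k_*\ge2$, then $3k_*<\beta+2\rho$, so $\operatorname{Re}B\le0.99+0.5\rho$.

This proves (9). Since $\varepsilon\le1/2$, it follows that

$$\max(\operatorname{Re}z,\operatorname{Re}H(z))\le-1-0.7\rho\qquad\text{on }\mathcal C.\tag{10}$$

### A.2 Non-negativity of the spatial kernel

**Lemma 6.** *The function $p\mapsto G(z(p))$ is completely monotone on $[0,\infty)$.*

*Proof.* For $s>0$, define the real-valued function

$$\nu_\varepsilon(s)=(1+\varepsilon)se^{-s}-\frac1{2\pi i}\int_{\mathcal C}e^{sH(z)}G'(z)\,dz.$$

By (10) and Fubini's theorem,

$$\int_0^\infty e^{-ps}\nu_\varepsilon(s)\,ds=\frac{1+\varepsilon}{(1+p)^2}+\frac1{2\pi i}\int_{\mathcal C}\frac{G'(z)}{H(z)-p}\,dz.$$

Close the contour to the right, that is, clockwise. The residue at $-1$ is $(1+\varepsilon)/(1+p)^2$, and the residue at $z(p)$ is $G'/H'$. Thus

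$$\int_0^\infty e^{-ps}\nu_\varepsilon(s)\,ds=-\frac d{dp}G(z(p)).$$

Since $G(z(p))>0$, it suffices to prove that $\nu_\varepsilon>0$.

For $\varepsilon=0$, termwise integration gives $\nu_0(s)=se^{-s}\Theta$, where $\Theta=\sum_{k\ge1}e^{-(k^2-1)s}$. By (10), we have $|e^{sH}-e^{sz}|\le s\varepsilon|B|e^{-s(1+0.7\rho)}$ on $\mathcal C$. Therefore

$$\frac{\nu_\varepsilon(s)}{se^{-s}}\ge\Theta+\varepsilon-\frac\varepsilon\pi I,\qquad I=\sqrt2\int_0^\infty\Bigl|\frac{G'}G\Bigr|\,e^{-0.7s\rho}\,d\rho.\tag{11}$$

The term $k=1$ in the first series in (8) has modulus

$$\frac{2d}{\sqrt{d^4+4\rho^4}}\le\min\Bigl(\frac2d,\frac d{\rho^2}\Bigr),$$

and contributes at most $4$ to $I$. The intervals $[k^2,\mu_k]$ are disjoint, so the other terms have total modulus at most

$$\int_4^\infty\frac{dx}{(x-\beta-\rho)^2+\rho^2}\le\min\Bigl(\frac2{4-\beta},\frac{3\pi}{4\rho}\Bigr)\le\sqrt{\frac2\rho}.$$

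The first bound in the minimum uses that the denominator is at least $(x-\beta)^2/2$. The second follows by integrating from $\beta$, and the last inequality by taking their geometric mean. With $\chi=\sqrt{\pi/s}$, we obtain

$$I\le4+\frac{2\chi}{\sqrt{0.7}}\le4+2.4\chi.$$

By (11) and $\varepsilon\le1/2$, it remains to show that

$$\pi(2\Theta+1)>4+2.4\chi.$$

For $\chi\le9/4$, this follows from $\Theta\ge1$ and $3\pi>9.4$. For $\chi\ge9/4$, Poisson summation gives $\sum_{k\in\mathbb Z}e^{-k^2s}\ge\chi$. Hence $2\Theta\ge(1+s)(\chi-1)$, and

$$2\Theta+1\ge\chi+\frac{\pi(\chi-1)}{\chi^2}\ge\chi+\frac{5\pi}{9\chi}.$$

Finally,

$$(\pi-2.4)\chi+\frac{5\pi^2}{9\chi}\ge2\sqrt{0.74\cdot5.48}>4.\qquad\square$$

Define

$$a(p)=2N\int_0^pG(z(p'))\,dp',\qquad\Phi=e^{-a}.$$

If $a(0)=0$ and $a'$ is completely monotone, then $e^{-a/2}$ is the Laplace transform of a probability measure $\Pi$ on $[0,\infty)$ (Schilling *et al.* 2012, Chapters 1 and 3). Since $a(p)\sim2\pi N\sqrt p$, the measure $\Pi$ has no mass at zero and has all negative moments. Since $a$ is analytic at zero, $\Pi$ has an exponential moment.

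Let $g$ be the mixture, with respect to $\Pi(ds)$, of the centred Gaussians with covariance matrices $2s\Sigma$. It has the regularity stated in Theorem 1, and

$$\hat g(\omega_1,\omega_2)^2=\Phi(\sigma_1^2\omega_1^2+\sigma_2^2\omega_2^2).$$

Integrating $da/dz=2NG-mG'/G$ gives (7).

### A.3 The selectivity map

We have $|\hat h(\omega)|^2=\Psi(\sigma_t^2\omega^2)$, where

$$\Psi(q)=\Bigl(\frac{\sin\pi\sqrt q}{\pi\sqrt q}\Bigr)^{2N},\qquad b'(q)=2NG(-q)\quad(0\le q<1).$$

Put $U(p,q)=(p+q)^m\Phi(p)\Psi(q)$ and $q_0=-z(0)\in(0,1)$. The curve $p=H(-q)$, $0\le q\le q_0$, joins the two positive axes, so it meets every ray in the closed quadrant. On this curve,

$$a'(p)=b'(q)=\frac m{p+q}.$$

Thus the gradient of $U$ vanishes there, and $U$ has a constant value $C$ on the curve.

We show that $U\le C$ everywhere. For $q<1$, the derivative of $\log U(sp,sq)$ with respect to $\log s$, at $s=1$, is $m-pa'(p)-qb'(q)$. Both

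$$pa'(p)=m+2N\sum_{k\ge1}\frac{z(p)}{z(p)+k^2}\qquad\text{and}\qquad qb'(q)=2N\sum_{k\ge1}\frac q{k^2-q}$$

are increasing. Hence the point on the curve maximizes $U$ on the part of its ray where $q<1$.

For $q\ge1$, we use $p+q\le(q/q_0)(p+q_0)$ and $U(p,q_0)\le C=q_0^m\Psi(q_0)$. Since $N\ge m$,

$$U(p,q)\le q^m\Psi(q)\le\pi^{-2N}\le U(0,\tfrac14)\le C.$$

So $U$ has maximum $C$ on every ray. In (4), substitute

$$p=\omega^2(\sigma_1^2\cos^2\theta+\sigma_2^2\sin^2\theta),\qquad q=\omega^2\sigma_t^2(u-v\cos\theta)^2.$$

Then $p+q=\omega^2Q$, and $A_m^2=C\cos^{2m}\theta/Q^m$, as required.

Conversely, suppose that some $g$ gives (5). Taking $\theta=0$ and $\Phi(p)=|\hat g_1(\sqrt p/\sigma_1)|^2$ shows that $U$ is bounded for $p,q>0$. Letting $p\to0$, we find that $q^m\Psi(q)$ is bounded, so $N\ge m$. This proves Theorem 1. $\square$

## B One speed curve forces analytic power spectra

### B.1 Reformulation as a contact problem

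Choose units with $\sigma_1=\sigma_t=1$. For a reference model, put

$$b_0(q)=-\log|\hat h_0(\sqrt q)|^2,\qquad n_0(q)=qb_0'(q).$$

By (3), either $n_0(q)=q$ or $n_0(q)=\sum_k\tau_k^2q/(1+\tau_k^2q)$. In both cases $n_0$ is analytic near $[0,\infty)$, has a positive derivative, and increases from $0$ to $\infty$.

On $\mathcal Q=[0,\infty)^2\setminus\{0\}$, define

$$c(p,q)=\min_{\lambda>0}\,\bigl(\lambda p+b_0(\lambda q)-m\log\lambda\bigr).$$

The minimizer is the unique solution of

$$\lambda p+n_0(\lambda q)=m.\tag{12}$$

By the implicit function theorem, $c$ is analytic near $\mathcal Q$. It satisfies $c(sp,sq)=c(p,q)+m\log s$ and

$$c_p=\lambda,\qquad c_q=\lambda b_0'(\lambda q)>0,\qquad c_{pq}=-\frac{\lambda n_0'(\lambda q)}{p+qn_0'(\lambda q)}<0.\tag{13}$$

For the Gaussian reference, $c=m\log(p+q)$ up to a constant.

The squared reference speed curve is $\exp(-c(1,(u-v_0)^2))$, which has its only maximum at $u=v_0$. The speed curve of any model is maximal at $u=v$, since $|\hat h|\le1$. Agreement of the two curves therefore gives $v=v_0$.

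Let $X$ be the difference of two independent variables with law $g_1$, and define $Y$ in the same way from $h$. Put

$$\Phi(p)=|\hat g_1(\sqrt p)|^2=\mathbb E\cos(X\sqrt p),\qquad\Psi(q)=|\hat h(\sqrt q)|^2=\mathbb E\cos(Y\sqrt q).$$

After a constant is added to $c$, agreement of the speed curves implies that

$$U(p,q):=e^{c(p,q)}\Phi(p)\Psi(q)\ \text{ has supremum }1\text{ on every ray of the open quadrant.}\tag{14}$$

From here on, the laws need not have densities, and $m$ may be any positive real number.

**Lemma 7.** *Assume (14).*

*(i) There are $p_0,q_0>0$ and a decreasing homeomorphism $\eta:[0,p_0]\to[0,q_0]$, with inverse $\xi$, such that for $q=\eta(p)$ we have $U(p,q)=1$ and*

$$a'(p)=c_p(p,q),\qquad b'(q)=c_q(p,q).\tag{15}$$

*(ii) Both $X$ and $Y$ have a finite exponential moment. In particular, $\Phi$ and $\Psi$ are analytic near $[0,\infty)$.*

The proof occupies the next three subsections.

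### B.2 Finite variances and the contact curve

By continuity, $U\le1$ on $\mathcal Q$. By homogeneity, $e^c$ is comparable to $(p+q)^m$, and $c_p,c_q\le K/(p+q)$. Evaluating $U$ on the axes gives $\Phi(p)\le Kp^{-m}$ and $\Psi(q)\le Kq^{-m}$. Hence

$$U(p,q)\le K(p+q)^m\min\bigl(1,(pq)^{-m}\bigr),\tag{16}$$

and each supremum in (14) is attained. Let $\Gamma$ be the closure of the set of points in the open quadrant where $U=1$. By (16), it stays away from the origin.

Take any points $(p_j,q_j)\in\Gamma$ in the open quadrant with $q_j/p_j\to0$. From $U(p_j,0)\le1=U(p_j,q_j)$ we get

$$1-\Psi(q_j)\le b(q_j)\le c(p_j,q_j)-c(p_j,0)\le Kq_j/p_j.$$

The function $\Psi$ tends to zero at infinity. It is less than one on $(0,\infty)$, since otherwise $\mathbb E\cos\omega Y$ would be periodic. Thus $q_j\to0$, and Fatou's lemma gives

$$0<\tfrac12\mathbb EY^2\le\liminf_j K/p_j<\infty.$$

This holds along every subsequence, so $(p_j)$ is bounded. The same argument applies with the axes interchanged. Together with (16), this shows that $\Gamma$ is compact and meets both axes, and that $X$ and $Y$ have finite variances.

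Consequently $\Phi,\Psi\in C^1[0,\infty)$. The equations (15) hold at the maxima in the open quadrant, and by continuity on all of $\Gamma$. Since $c_{pq}<0$, either coordinate of a point of $\Gamma$ determines the other.

Suppose that $(p,q),(p',q')\in\Gamma$ with $p<p'$ and $q<q'$. Then

$$U(p,q')\,U(p',q)=e^{c(p,q')+c(p',q)-c(p,q)-c(p',q')}>1,$$

which is impossible. Hence $\Gamma$ meets each ray of the closed quadrant exactly once. Being compact, it is an arc parametrized by the polar angle. Both coordinates are injective on this arc, which proves (i).

### B.3 Doubling the number of moments

Suppose that $\mathbb EX^k<\infty$ for an even $k\ge2$. Then $a$ is of class $C^k$ near $p_0$. By (15) and $c_{pq}\ne0$, the function $\eta$ is $C^{k-1}$ on a left neighbourhood of $p_0$.

We claim that $\eta'(p_0)\ne0$. Otherwise $(p_0-\xi(q))/q\to+\infty$ as $q\downarrow0$. Since $c_{pq}<0$,

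$$b'(q)-b'(0)=c_q(\xi(q),q)-c_q(p_0,0)\ge K^{-1}(p_0-\xi(q))-Kq.$$

It would follow that $(b(q)-b'(0)q)/q^2\to+\infty$. But $\cos x\ge1-x^2/2$ gives $\Psi(q)\ge1-b'(0)q$, and hence $b(q)\le b'(0)q+O(q^2)$. This proves the claim.

Thus $\xi$ is $C^{k-1}$ on a right neighbourhood of zero. By (15), $\Psi$ is $C^k$ there. So $\mathbb E\cos\omega Y=\Psi(\omega^2)$ equals a polynomial plus $o(\omega^{2k})$ as $\omega\to0$.

This implies $\mathbb EY^{2k}<\infty$. Indeed, each Taylor remainder of the cosine has constant sign, so Fatou's lemma gives the even moments one after another.

The same argument applies with $X$ and $Y$ interchanged. Starting from $k=2$, all moments of both variables are finite.

### B.4 Exponential moments

For $n\ge6$, let $L_n$ be the smallest number $L\ge1$ such that

$$\mathbb EX^{2k}\le(2k)!\,L^k\quad\text{and}\quad\mathbb EY^{2k}\le(2k)!\,L^k\qquad(1\le k\le n).$$

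We show that $L_n\le KL_n^{3/4}$. In this subsection the constants $K$ and $\delta$ do not depend on $n$.

Let $\phi(w)=\mathbb E\cos wX$ and $w_0=\sqrt{p_0}$. Let $P_n(w)=\sum_{j\le n}f_j(w-w_0)^j$ be the Taylor polynomial of $\phi$ at $w_0$. With $W=2\sqrt{L_n}$, the Cauchy–Schwarz inequality gives

$$|f_j|\le\frac{\mathbb E|X|^j}{j!}\le\frac{\sqrt{(2j)!\,L_n^j}}{j!}\le W^j\qquad(j\le n).$$

Let $D_n$ be the complex disc about $w_0$ of radius $\delta_n=\delta W^{-3/2}$, where $\delta\le1/2$ is to be chosen. For $j\ge6$ we have $W^j\delta_n^{j-2}\le\delta^{j-2}$, while $f_0,\dots,f_5$ do not depend on $n$. Hence, on $D_n$,

$$|P_n^{(i)}(w)-\phi^{(i)}(w_0)|\le K\delta\qquad(i=0,1,2),\tag{17}$$

with $K$ also independent of $\delta$.

The first equation in (15) reads $c_p(w^2,q)=-\phi'(w)/(2w\phi(w))$. By the holomorphic implicit function theorem,

$$\eta(w^2)=F(w,\phi(w),\phi'(w))$$

for real $w\le w_0$ near $w_0$. Here $F$ is a fixed holomorphic function near $(w_0,\phi(w_0),\phi'(w_0))$.

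Put $\eta_n(w)=F(w,P_n(w),P_n'(w))$. Then $\eta_n(w_0)=0$ and $\eta_n'(w_0)=\ell$, where $\ell=2w_0\eta'(p_0)\ne0$. The derivative $\eta_n'$ is a fixed continuous function of $(w,P_n,P_n',P_n'')$. By (17), we can therefore choose $\delta$ so that, for all $n$,

$$|\eta_n'-\ell|\le|\ell|/2\qquad\text{on }D_n.$$

Then $\eta_n$ is injective on $D_n$. By Rouché's theorem, its image contains the disc $|q|<|\ell|\delta_n/2$. On that disc, define

$$\xi_n(q)=\bigl(\eta_n^{-1}(q)\bigr)^2,\qquad\Psi_n(q)=\exp\Bigl(-\int_0^qc_q(\xi_n(s),s)\,ds\Bigr).$$

For $\delta$ small enough, $\Psi_n$ is holomorphic and bounded by $K$.

For fixed $n$, Taylor's theorem gives $\eta_n(w)-\eta(w^2)=O(|w-w_0|^n)$ as $w\uparrow w_0$. Hence $\xi_n(q)-\xi(q)=O(q^n)$ as $q\downarrow0$. The second equation in (15) then gives $\Psi_n(q)-\Psi(q)=O(q^{n+1})$.

The Taylor coefficients of $\Psi_n$ and $\Psi$ at zero thus coincide up to order $n$. Cauchy's estimate yields

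$$\frac{\mathbb EY^{2k}}{(2k)!}\le K\Bigl(\frac2{|\ell|\delta_n}\Bigr)^k\le\bigl(KL_n^{3/4}\bigr)^k\qquad(1\le k\le n).$$

The same estimate holds for $X$. Thus $L_n\le KL_n^{3/4}$, so $L_n\le K^4$ for all $n$. It follows that $\mathbb E\cosh sX$ and $\mathbb E\cosh sY$ are finite for small $s$. This proves Lemma 7. $\square$

## C Analysis for two orders

We use Cramér's (1936) theorem: if the sum of two independent random variables is Gaussian, then each of them is Gaussian or constant.

### C.1 A functional equation

Let the orders be $m_1<m_2$, and put $\Delta=m_2-m_1$. Lemma 7 gives two decreasing homeomorphisms $\xi_i:[0,q_i]\to[0,p_i]$. By (12), (13) and (15), there are numbers $\lambda_i=\lambda_i(q)>0$ with

$$a'(\xi_i(q))=\lambda_i,\qquad b'(q)=\lambda_ib_0'(\lambda_iq),\qquad\lambda_i\xi_i(q)+n_0(\lambda_iq)=m_i.\tag{18}$$

The function $\lambda\mapsto\lambda b_0'(\lambda q)$ has derivative $n_0'(\lambda q)>0$. Hence $\lambda_1=\lambda_2$ on the common domain, and there

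$$\xi_2=\xi_1+\Delta/\lambda_1>0.$$

Since $\xi_2(q_2)=0$, this also shows that $q_1<q_2$. Put

$$\alpha=\frac1{a'}=-\frac\Phi{\Phi'},\qquad S(p)=p+\Delta\,\alpha(p).$$

We have shown that $S$ maps $[0,p_1]$ into $[0,p_2]$, and that on $[0,p_1]$

$$\alpha(S(p))=\alpha(p).\tag{19}$$

### C.2 Solution of the equation

Let $J=[0,p^*)$ be the largest such interval on which $\Phi>0>\Phi'$. It contains $[0,p_2]$, and $\alpha$ is positive and analytic on it.

We first show that $S(J)\subset J$. Otherwise $p^*<\infty$, and there is a smallest $\bar p\in J$ with $S(\bar p)=p^*$. By analytic continuation, (19) holds on $[0,\bar p)$. So $\alpha(S(p))$ has the finite positive limit $\alpha(\bar p)$ as $p\uparrow\bar p$.

However, $\Phi$ is analytic at $p^*$. If $\Phi(p^*)=0$, then $\alpha\to0$ at $p^*$. If $\Phi(p^*)>0$, then $\Phi'(p^*)=0$ and $\alpha\to\infty$. Both cases are contradictory.

Thus (19) holds on all of $J$ and can be iterated:

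$$\alpha\bigl(p+j\Delta\,\alpha(p)\bigr)=\alpha(p)\qquad(p\in J,\ j=1,2,\dots).\tag{20}$$

The iterates stay in $J$, so $J=[0,\infty)$. Differentiating (20) gives

$$\alpha'\bigl(p+j\Delta\,\alpha(p)\bigr)\,\bigl(1+j\Delta\,\alpha'(p)\bigr)=\alpha'(p).$$

Therefore $\alpha'$ never takes any of the values $-1/(j\Delta)$.

By (19) and Rolle's theorem, $\alpha'$ has a zero. If it were negative somewhere, it would take one of the excluded values, by continuity. So $\alpha$ is non-decreasing. By (20), it returns to the value $\alpha(0)$ along a sequence tending to infinity. Hence $\alpha$ is a constant $1/\lambda$.

It follows that $\Phi(p)=e^{-\lambda p}$, and $g_1$ is Gaussian by Cramér's theorem. By (18), $b(q)=b_0(\lambda q)$ on $[0,q_1]$. By analyticity, $\Psi(q)=e^{-b_0(\lambda q)}$ for all $q\ge0$. If $h_0$ is Gaussian, Cramér's theorem shows that $h$ is Gaussian too. This proves Theorem 3(a).

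It also proves Corollary 4, whose hypothesis is (14) with $c=m\log(p+q)+\text{const}$ for two values of $m$.

For Theorem 3(b), fix $|\theta|<\pi/2$ and apply the same argument to the marginal of $g$ in the direction $\theta$. This is possible because $u-v\cos\theta$ takes all positive values. In the original units, that marginal is Gaussian with variance $\lambda_\theta(\sigma_1^2\cos^2\theta+\sigma_2^2\sin^2\theta)$, and $|\hat h(\omega)|=|\hat h_0(\sqrt{\lambda_\theta}\,\omega)|$.

Since $|\hat h_0|$ is strictly decreasing on $[0,\infty)$, we have $\lambda_\theta=\lambda$. So $g$ has a finite mean, and for $\omega_1\ne0$ its Fourier transform equals that of the Gaussian with this mean and covariance matrix $\lambda\Sigma$. Continuity completes the proof. $\square$

## D Necessity of a blind temporal frequency

We prove Theorem 2. For the Gaussian reference, (15) reads

$$a'(p)=b'(\eta(p))=\frac m{p+\eta(p)}.\tag{21}$$

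Assume that $\hat h$ has no real zero. Then $b$ is analytic near $[0,\infty)$.

Let $\Lambda(s)=\log\mathbb E\cosh sX$, and let $R\in(0,\infty]$ be the supremum of the values of $s$ for which it is finite. On $(0,R)$, the derivative $\Lambda'$ is positive and increasing, and $a'(-s^2)=\Lambda'(s)/(2s)$.

Thus $\eta(p)=m/a'(p)-p$ continues analytically to $(-R^2,0]$ with positive values, and (21) persists. In particular,

$$\eta(-s^2)>s^2,\qquad b'(\eta(-s^2))=\frac{\Lambda'(s)}{2s}.\tag{22}$$

The continued function $\eta$ has the left inverse $\xi(q)=m/b'(q)-q$. So it is injective and remains decreasing.

*We claim that $R=\infty$.* Suppose that $R<\infty$. As $s\uparrow R$, the derivative $\Lambda'(s)$ has a limit in $(0,\infty]$, so $\eta(-s^2)$ increases to a finite limit $q^*$. By (22), $b'(q^*)>0$. Hence $\xi$ is analytic at $q^*$, with $\xi(q^*)=-R^2$.

Put $n(q)=qb'(q)$. At $q=\eta(-s^2)$ it equals $m+s\Lambda'(s)/2$, which increases with $s$. So $n'(q^*)\ge0$. From $\xi=q(m/n-1)$ we get

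$$\xi'(q^*)=-\frac{R^2}{q^*}-\frac{mq^*n'(q^*)}{n(q^*)^2}<0.$$

Hence $\eta$ continues holomorphically across $-R^2$. By (21), so do $a'$ and $\Phi$.

But $\Phi(-z)=\sum_k\mathbb EX^{2k}z^k/(2k)!$ has non-negative coefficients and radius of convergence $R^2$. By Pringsheim's theorem, such a series is singular at $z=R^2$. This contradiction proves the claim.

*Part (a).* By (22), $b'(q)\ge\Lambda'(1)/(2\sqrt q)$ for all large $q$. So $\hat h$ decays exponentially, and $h$ equals a real-analytic function almost everywhere. Such a density cannot vanish on a half-line. A time-causal $h$ must therefore have a zero in its transform.

*Part (b).* If $h$ is infinitely divisible, then $\hat h$ has no zero and $b(q)=O(q)$ at infinity. Thus $\liminf_{q\to\infty}b'(q)<\infty$, and (22) gives $\liminf_{s\to\infty}\Lambda'(s)/s<\infty$.

If $g_1$ is also infinitely divisible, the Lévy–Khintchine formula for exponential moments (Sato 1999, Theorem 25.17) gives

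$$\frac{\Lambda'(s)}s=\sigma^2+\int\frac{x\sinh sx}s\,\nu(dx),$$

where $\sigma^2$ is the Gaussian variance and $\nu$ the Lévy measure of $X$. The integral tends to infinity unless $\nu=0$. So $X$ is Gaussian and $a'$ is constant. By (21), $b'$ is constant too, and Cramér's theorem completes the proof. $\square$

## E Non-separable and signed kernels

We prove Proposition 5.

*Part (a).* Let $k$ be a smooth, rotationally symmetric probability density supported in the unit ball of $\mathbb R^3$, and let $\hat k$ denote the radial profile of its Fourier transform. The kernel

$$k\Bigl(\frac{x_1-vt}{\sigma_1},\frac{x_2}{\sigma_2},\frac t{\sigma_t}-1\Bigr)$$

is non-negative and time-causal. Its $m$th derivative along $x_1$ has a response amplitude proportional to $\omega^m|\cos\theta|^m|\hat k(\omega\sqrt Q)|$. Maximizing over $\omega$ gives (5). By Theorem 3, this kernel is not of product form.

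*Part (b).* We use the minimum-phase construction of Paley and Wiener (1934). Take $\sigma_t=1$. Choose a smooth even function $e$ such that

- $e(\omega)=\omega^2$ for $|\omega|\le\sqrt M$,
- $e(\omega)\ge M$ for $|\omega|\ge\sqrt M$,
- $e(\omega)=2M\omega^2/(1+\omega^2)$ for large $|\omega|$.

Put $E(\omega)=\exp(-\int_0^{|\omega|}e(w)\,dw/w)$. Then $E=K(1+\omega^2)^{-M}\exp(\hat f)$, where $\hat f$ is real, even, smooth and compactly supported. Let $f_+=2f\,\mathbf 1_{t>0}$, which is integrable, and define

$$\hat h(\omega)=K(1+i\omega)^{-2M}\exp\bigl(\hat f_+(\omega)\bigr).$$

Expanding the exponential in convolution powers shows that $h$ is real, integrable and time-causal. Since $\operatorname{Re}\hat f_+=\hat f$, we have $|\hat h|=E$ and $\hat h(0)=1$.

Let $m\le M$. The amplitudes in (4) for $h$ and for the temporal Gaussian coincide while $\omega|u-v\cos\theta|\le\sqrt M$. Both are non-increasing in $\omega$ beyond that range, so their suprema are equal. By Theorem 3, $h$ must change sign. $\square$
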